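\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Double-indexed Hill process of a time series]{The double-indexed Hill
process of a time series and the atoms of the tail process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered values of $n$ consecutive terms
of a heavy-tailed, absolutely regular stationary sequence. We find the
finite-dimensional limit laws of the tail index estimators generated by
\[
T_n(f,s)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right)^s,
\qquad s>0 .
\]
The limit is the sum of two independent Gaussian processes. The first is the
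known limit for $s=1$. The second is affected by the serial dependence only at
the atoms of the spectral tail process. If there is no atom, it has the same law
as for independent data. For slowly growing $k$ the converse also holds, and the
excess variance is an explicit sum over the atoms. For a stable autoregression
of index $\alpha\in[1,2)$, the asymptotic variance of the margins with $s\neq1$
undergoes a transition at $k\asymp n^{1/(1+\alpha)}$, inside the range where
they are asymptotically unbiased.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General introduction}

This paper deals with the estimation of a positive extreme value index $\gamma$
from serially dependent data, by means of powers of log-spacings. Let
$(X_t)_{t\in\mathbb Z}$ be strictly stationary, with a continuous distribution
function $F$ such that $1-F$ is regularly varying of index $-1/\gamma$. Let
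$k=k(n)\to\infty$ with $k/n\to0$, and put
$\Delta_j=\log X_{n-j+1,n}-\log X_{n-j,n}$. Lo and Ngom \cite{LN} introduced the
process $T_n(f,s)=\sum_{j\le k}f(j)\Delta_j^s$ and studied it for independent
observations.

We take $f(j)=j^sw(j/k)$, where $w$ belongs to the class $\mathcal W$ of
nonnegative functions of bounded variation which vanish outside $(0,1]$ and have
integral one. The estimators of \cite{LN} become
\[
\hat\gamma_n(w,s)=\left(\frac{\sum_{j\le k}w(j/k)(j\Delta_j)^s}
{\Gamma(s+1)\sum_{j\le k}w(j/k)}\right)^{1/s}.
\]
If $\one$ is the indicator of $(0,1]$, then $\hat\gamma_n(\one,1)$ is the
estimator of Hill \cite{Hill}.

For $s=1$ the effect of dependence is well understood; see Hsing \cite{Hsing},
Drees \cite{Drees} and Kulik \textit{et al.} \cite{KSW}. The estimator is then a
smooth functional of the tail empirical process. Its asymptotic variance is
determined by the bivariate tail limits of the sequence, and is the same for all
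admissible $k$.

For $s\ne1$ this method does not apply, because weak convergence of the tail
empirical process says nothing about individual spacings. The central limit
theorems for nonlinear sums of spacings of Holst \cite{Holst}, Baryshnikov
\textit{et al.} \cite{BPY} and Mirakhmedov \cite{Mir} concern independent
samples. So do the exponential regression model for log-spacings of Beirlant
\textit{et al.} \cite{BDGM} and the robust estimators built on such models, for
instance by Ghosh \cite{Ghosh}. We know of no earlier central limit theorem for
nonlinear sums of log-spacings when the extremes come in clusters.

\subsection{Motivations and scope of the paper}

In \cite{LN}, Hill's estimator has the least asymptotic variance among the
margins, so that the second index appears only to add noise. We ask what this
noise consists of in a time series: \emph{which features of the serial
dependence does a margin with $s\neq1$ detect, beyond those which Hill's
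estimator detects?}

The answer is that it detects exact ratios. Suppose that a large value $x$ is
followed, with positive probability, by a value very close to $cx$ for a fixed
$c$. Then the pattern of the gaps of the sample near $x$ is partly copied near
$cx$, and the two groups of spacings are correlated. If instead the ratio has a
diffuse law, the companions of neighbouring points are scattered, and no such
correlation survives, however strong the clustering.

Theorem \ref{t1} gives the general limit law. Theorem \ref{t2} draws the
dichotomy between diffuse and atomic tail processes. Theorem \ref{t3} treats an
ARCH model, which is diffuse, and an autoregression, which is atomic. In the
latter, the innovations blur the copy once $k$ is large enough. Hence the
asymptotic variance is not a function of the tail process at all: it depends on
the rate of growth of $k$.

We consider finite-dimensional laws only. The case $\gamma=0$, and the weights
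$f(j)=j^\tau$ with $\tau<s$, are not treated.

\subsection{Basics on extremes of stationary sequences}

Put $U_t=1-F(X_t)$ and $V_t=nU_t$, so that $V_t$ is uniform on $(0,n)$. We use
the smooth form of Karamata's representation, with the usual bias condition.
\begin{itemize}
\item[(C0)] Near $0$, the function $u\mapsto\log F^{-1}(1-u)$ is locally
absolutely continuous with derivative $-(\gamma+b(u))/u$, and
$\sqrt k\sup_{u\le3k/n}|b(u)|\to0$.
\end{itemize}
The extremal dependence is described in the conditional form which is customary
for Markov chains \cite{Smith}. Versions of the conditional laws are fixed once
and for all.
\begin{itemize}
\item[(C1)] For $t\ge1$, the law of $U_0/U_t$ given $U_0=u$ converges weakly,
as $u\to0$, to that of a variable $Q_t\in[0,\infty)$ with $\PP(Q_t=1)=0$.
\end{itemize}
Thus $Q_t$ is distributed as $\Theta_t^{1/\gamma}$, where $(\Theta_t)$ is the
spectral tail process of $(\max(X_t,0))$ in the sense of Basrak and Segers
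\cite{BS}. By an \emph{atom} of $Q_t$ we always mean an atom in $(0,\infty)$.
Define a measure on $(0,\infty)$ by
\[
\pi(A)=\delta_1(A)+\sum_{t\ge1}\left\{\PP(Q_t\in A)
+\E\left[Q_t\,1\{1/Q_t\in A\}\right]\right\},\qquad p_q=\pi(\{q\}).
\]
By the time change formula of \cite{BS}, which we shall not need, $\pi$ is the
mean occupation measure of $(\Theta_t^{1/\gamma})_{t\in\mathbb Z}$.

We write $\beta(\cdot)$ for the coefficients of absolute regularity of $(X_t)$,
$|A|$ for Lebesgue measure, and $\|\mu\|$ for the total variation norm of a
measure. Finite point configurations are identified with counting measures.

\section{Our results}

Fix $\varepsilon\in(0,1/2)$ and set $r=\lfloor nk^{-1-\varepsilon}\rfloor$ and
$l=\lfloor nk^{-3/2-2\varepsilon}\rfloor$. The next conditions control the
mixing, the size of the clusters and the near ties.
\begin{itemize}
\item[(C2)] $l\ge1$ and $k^{1+\varepsilon}\beta(l)\to0$.
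\item[(C3)] $\E\left(\sum_{t=1}^r1\{V_t\le3k\}\right)^p=O(rk/n)$ for every
integer $p\geq 1$, and
\[
\lim_{T\to\infty}\limsup_{n\to\infty}\sum_{t=T}^r\PP(V_t\le3k\mid V_0\le3k)=0 .
\]
\item[(C4)] $\sum_{t=1}^r\PP(|V_t-V_0|\le\log^3k\mid V_0\le3k)
=O(k^{-1/2-\varepsilon})$.
\end{itemize}
The last condition records how each atom looks at the scale of one spacing. It
is void if there is no atom.
\begin{itemize}
\item[(C5)] For each $t\ge1$, each atom $q$ of $Q_t$ and each $y>0$, there is a
measure $\rho_{t,q,y}$ on $\mathbb R$ with the following property. Whenever
$x_n\sim ky$, the law of $qV_t-V_0$ given $V_0=x_n$ converges vaguely to
$\rho_{t,q,y}$, and its mass on $[v_n,v_n+1]$ tends to $0$ if $|v_n|\to\infty$
and $v_n=o(k)$.
\end{itemize}
Since $qV_t-V_0=o(k)$ forces $U_0/U_t\to q$, the portmanteau theorem gives
$\|\rho_{t,q,y}\|\le\PP(Q_t=q)$. It also shows that the property in (C5) holds
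with $\rho_{t,q,y}=0$ when $q>0$ is not an atom. For all $q,y>0$ put
\begin{equation}\label{Pi}
\Pi_{q,y}(A)=1\{q=1\}\delta_0(A)+\sum_{t\ge1}\left\{\rho_{t,q,y}(A)
+q^{-1}\rho_{t,1/q,y/q}(-A/q)\right\}.
\end{equation}
Then $\|\Pi_{q,y}\|\le p_q$ and $\Pi_{1,y}=\delta_0$. Let
\[
\psi(c)=e^c-1-c,\qquad \kappa_s(h)=\frac{h^{s-2}e^{-h}}{\Gamma(s-1)},
\]
with $\kappa_1=0$. For a measure $\Pi$ on $\mathbb R$ and $h,h'>0$, define
\begin{gather*}
e_{q,\Pi}(v)=\int\bigl|(z,z+h]\cap(v,v+qh']\bigr|\,\Pi(dz),\\
B_q(s,s';\Pi)=\frac1q\int_0^\infty\!\!\int_0^\infty\kappa_s(h)\kappa_{s'}(h')
\int_{\mathbb R}\psi(e_{q,\Pi}(v))\,dv\,dh\,dh' .
\end{gather*}
Each $\kappa_s$ has a constant sign. So $B_q(s,s;\Pi)>0$ unless $s=1$ or
$\Pi=0$.

\begin{theorem}\label{t1}
Under (C0)--(C5), the finite-dimensional distributions of
\[
\sqrt k\left(\hat\gamma_n(w,s)/\gamma-1\right),\qquad w\in\mathcal W,\ s>0,
\]
converge to those of $\HH(w)+s^{-1}\GG(w,s)$. Here $\HH$ and $\GG$ are
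independent centred Gaussian processes, with the finite covariances
\begin{align}
\Cov(\HH(w),\HH(w'))&=\int\pi(dq)\int_0^1w(y)w'(y/q)\,dy,\label{covH}\\
\Cov(\GG(w,s),\GG(w',s'))&=\sum_{q:\,p_q>0}\int_0^1w(y)w'(y/q)
B_q(s,s';\Pi_{q,y})\,dy.\label{covG}
\end{align}
\end{theorem}

Since $\GG(w,1)=0$, the second process is isolated by the statistic
\[
\Xi_n(s)=s\sqrt k\left(\frac{\hat\gamma_n(\one,s)}{\hat\gamma_n(\one,1)}-1\right),
\]
which converges in law to $\GG(\one,s)$. For independent data its asymptotic
variance is
\[
\sigma^2(s)=B_1(s,s;\delta_0)=\frac{\Gamma(2s+1)}{\Gamma(s+1)^2}-1-s^2 .
\]

\begin{theorem}\label{t2}
Assume (C0)--(C4), and let $s\ne1$.

\noindent(A) If no $Q_t$ has an atom, Theorem \ref{t1} applies and $\GG$ has the
same law as for independent data. In particular
$\Xi_n(s)\to\mathcal N(0,\sigma^2(s))$.

\noindent(B) In general there is a sequence $k_0(n)\to\infty$, depending only on
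the law of $(X_t)$, such that for $k\le k_0$ condition (C5) holds, with
$\Pi_{q,y}=p_q\delta_0$. Then $\Xi_n(s)$ is asymptotically centred normal, with
variance
\begin{equation}\label{slow}
\sigma^2(s)+2\sum_{0<q<1}qB_q(s,s;p_q\delta_0).
\end{equation}
This equals $\sigma^2(s)$ if and only if no $Q_t$ has an atom. For $s=2$ it is
\begin{equation}\label{two}
1+2\sum_{0<q<1}\frac{q^2p_q^2}{1+q(1-p_q)} .
\end{equation}
\end{theorem}

Now let $0<a<1$, and consider the stationary solutions of
\[
\text{(I)}\quad X_t=(1+aX_{t-1})N_t^2,\qquad\qquad
\text{(II)}\quad X_t=aX_{t-1}+(1-a^\alpha)^{1/\alpha}S_t .
\]
The $N_t$ are independent standard normal variables, so that (I) is a squared
ARCH(1) sequence. The $S_t$ are independent standard symmetric $\alpha$-stable
variables, with $1\le\alpha<2$.

\begin{theorem}\label{t3}
Let $k\to\infty$ and $k=O(n^c)$ for some $c<2/3$.

\noindent(A) In Model (I), $b(u)\to0$, and Theorem \ref{t2}(A) applies for every
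such $k$ satisfying (C0).

\noindent(B) In Model (II), put $\theta=a^\alpha$ and suppose that
$k/F^{-1}(1-k/n)\to\Lambda\in[0,\infty]$. Then, with $\gamma=1/\alpha$,
\[
\sqrt k\left(\hat\gamma_n(\one,s)/\gamma-1\right)\to
\mathcal N\left(0,\frac{1+\theta}{1-\theta}+\frac{v_s(\Lambda)}{s^2}\right),
\qquad \Xi_n(s)\to\mathcal N(0,v_s(\Lambda)).
\]
Here $v_1=0$. For $s\ne1$, the function $v_s$ is continuous and strictly
decreasing on $[0,\infty]$, and $v_s(\infty)=\sigma^2(s)$. In particular
\[
v_2(0)=\frac{1+\theta^2}{1-\theta^2},\qquad v_2(\infty)=1 .
\]
The cases $\Lambda=0$ and $\Lambda=\infty$ are $k\ll n^{1/(1+\alpha)}$ and
$k\gg n^{1/(1+\alpha)}$.
\end{theorem}

\subsection{Remarks and applications}

The second half of (C3) is the anticlustering condition of Smith \cite{Smith},
also used in \cite{KSW}. A restriction on ties, which is not needed for $s=1$,
is necessary here even for consistency. Take $X_t=\max(Y_t,Y_{t-1})$ with
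independent Pareto variables $Y_t$, and let $k^2/n\to0$. With probability tending
to one, each of the top values appears twice. Then $j\Delta_j=0$ for odd $j$,
while for even $j$ the $j\Delta_j$ are independent exponential variables of mean
$2\gamma$. Hence $\hat\gamma_n(\one,s)\to2^{1-1/s}\gamma$ in probability.

Under Theorem \ref{t2}(A), $\Xi_n(s)/\sigma(s)$ is an asymptotic pivot which
requires no estimation of the dependence, and it is asymptotically independent
of Hill's estimator. Theorem \ref{t3}(B) shows that this calibration can be wrong
by an arbitrarily large factor for a linear model.

We shall use a symmetry. By \eqref{Pi}, $\Pi_{1/q,y/q}$ is $q$ times the image of
$\Pi_{q,y}$ under $z\mapsto-z/q$. Likewise $\pi$ is the image of $q\,\pi(dq)$
under $q\mapsto1/q$. By a change of variables, the ranges $q<1$ and $q>1$
therefore contribute equally to the variances given by \eqref{covH} and
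\eqref{covG}. For example,
$\Var\HH(\one)=1+2\sum_{t\geq1}\E\min(Q_t,1)$, which is the known value for
Hill's estimator.

\subsection{The Diop--Lo class and the best margins}

For each $w$, Theorem \ref{t1} shows that $s=1$ remains the best exponent. The
loss of another exponent is at least $s^{-2}\sigma^2(s)\int w^2$, its value for
independent data.

The other optimality property found in \cite{LN}, that of $\tau=s$ in the class
$f(j)=j^\tau$, does not survive. Here $w(y)=(1+\mu)y^\mu$ with
$\mu=\tau-s\ge0$. In both cases of Theorem \ref{t2}, the variance of
$\HH(w)+s^{-1}\GG(w,s)$ is
\[
\frac{(1+\mu)^2}{1+2\mu}\Bigl\{1+\frac{\sigma^2(s)}{s^2}
+2\int_{(0,1)}q^{1+\mu}\pi(dq)
+\frac2{s^2}\sum_{q<1}q^{1+\mu}B_q(s,s;p_q\delta_0)\Bigr\}.
\]
The first factor has derivative zero at $\mu=0$. The second has a negative right
derivative as soon as $\pi((0,1))>0$. Some $\tau>s$ is then strictly better.

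\subsection{Proofs}\label{proofs}

We replace the sample by a Poisson cluster process which is \emph{exactly}
Poisson on short intervals, and we write the powers of its spacings as integrals
of indicators of empty intervals. The covariances can then be computed exactly.
The approximation of extremes by independent clusters is classical \cite{DH}, as
is the link between spacings and vacancy \cite{Hall}. What we need in addition
is a coupling which alters only $o(\sqrt k)$ of the top points.

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: the approximating process.} Let $v_1\le v_2\le\dots$ be the ordered
values of $V_1,\dots,V_n$, let $D_j=v_{j+1}-v_j$, and let $\eta$ be the
configuration of those $v_j$ which lie in $(0,3k]$. Put
\[
H=\log^2k,\quad m=\lceil k^{1/2+\varepsilon/3}\rceil,\quad L=2k/m,\quad
x_i=iL,\quad \mathcal C_i=(x_i,x_{i+1}]\quad(0\le i<m).
\]
Note that $Lk^{o(1)}=o(\sqrt k)$. Lemma \ref{l1} provides $K=k^{o(1)}$, a finite
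measure $\nu$ on nonempty configurations $\zeta$ in $(0,3k]$, and a Poisson
process of configurations with intensity $\nu$, whose superposition $\eta^*$ has
the following properties.
\begin{itemize}
\item[(P1)] $\int\zeta(A)\,d\nu=|A|$ for $A\subset(0,3k]$, and
$\int\|\zeta\|^pd\nu=O(k)$ for all $p\geq1$. Almost every $\zeta$ has at most $K$
points, at mutual distances larger than $\log^3k$.
\item[(P2)] The measures on $(0,3k]^2$ defined by
\[
c^*(A\times B)=\int\zeta(A)\zeta(B)\,d\nu,\qquad
c_T(A\times B)=\sum_{|t|\le T}n\PP(V_0\in A,V_t\in B)
\]
satisfy $\lim_T\limsup_nk^{-1}\|c^*-c_T\|=0$.
\end{itemize}
Moreover the following holds with probability tending to one, where
$d=\sqrt{kK}\log k$.
\begin{itemize}
\item[(P3)] $\|\eta-\eta^*\|\le L/4$, and for all $i$,
$|\eta^*(\mathcal C_i)-L|\le L/4$ and $|\eta^*(0,x_i]-x_i|\le d$.
\item[(P4)] In $(0,3k]$, each interval of length $H$ contains between $1$ and
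$3H$ points of $\eta^*$, and each interval of length $2KH$ contains a point of
$\eta$. Also $j\le2Hv_j$ whenever $v_j\le L$.
\end{itemize}
The pathwise estimates below are made on this event. We write $Y\approx Y'$ for
$Y-Y'=o_{\PP}(\sqrt k)$.

\emph{Step 2: freezing the ranks.} Let $Z_j=j\log(v_{j+1}/v_j)$ and
\[
\Sigma(s)=\sum_{j\le k}w(j/k)Z_j^s/\Gamma(s+1),\qquad s\ge0,
\]
with $0^0=1$, so that $\Sigma(0)=k+O(1)$. By (P3), $v_{k+1}\le2k$. By (C0),
$j\Delta_j=\gamma Z_j(1+o(k^{-1/2}))$ uniformly in $j\le k$. In view of the delta
method, it suffices to prove that, jointly for finitely many pairs $(w,s)$,
\begin{equation}\label{goal}
k^{-1/2}(\Sigma(s)-\Sigma(0))\to s\HH(w)+\GG(w,s).
\end{equation}

Each cell $\mathcal C_i$ contains between $L/2$ and $3L/2$ points of $\eta$. If
$v_j\in\mathcal C_0$, then $Z_j\le jD_j/v_j\le4KH^2$, so this cell is negligible.
For $i\ge1$ put
\[
\lambda_i=\eta^*(0,x_i]/x_i\in[3/4,5/4],\qquad W_i=w(\eta(0,x_i]/k).
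\]
If $v_j\in\mathcal C_i$, then $Z_j$ is $D_j$ times a number between $j/v_{j+1}$
and $j/v_j$. That number stays in a compact subset of $(0,\infty)$ and equals
$\lambda_i+O(1/i)$. Thus $Z_j^s=\lambda_i^sD_j^s+O(k^{o(1)}/i)$, and these errors
add up to $O(Lk^{o(1)})$. Replacing $w(j/k)$ by $W_i$ costs at most $Lk^{o(1)}$
times the total variation of $w$. Hence
\begin{equation}\label{cells}
\Sigma(s)\approx\sum_{i=1}^{m-1}W_i\lambda_i^s
\sum_{v_j\in\mathcal C_i}D_j^s/\Gamma(s+1).
\end{equation}

\emph{Step 3: empty intervals.} For an interval $I$ of length $h\le H$, let
\[
J(I)=1\{\eta^*(I)=0\}-e^{-h}\left(1+h-\eta^*(I)\right).
\]
For a bounded function $g$ vanishing outside $(0,2k]$, let
\[
G(g,s)=\frac1{\Gamma(s-1)}\int_0^Hh^{s-2}\int g(y)J((y,y+h])\,dy\,dh,
\]
with $G(g,0)=G(g,1)=0$. Since $|J(I)|\le\eta^*(I)+h$, the inner integral of the
absolute value is $O(h(\|\eta^*\|+k))$. So the double integral converges
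absolutely for all $s>0$, with a square integrable bound. We claim that,
uniformly in $x\le2k$,
\begin{equation}\label{partial}
\sum_{v_j\le x}\frac{D_j^s}{\Gamma(s+1)}
=x+(1-s)(\eta^*(0,x]-x)+G(1_{(0,x]},s)+O(Lk^{o(1)}).
\end{equation}

This is clear for $s=0$ and $s=1$. Otherwise, note that all but $O(L)$ gaps are
common to $\eta$ and $\eta^*$, and that none exceeds $2KH$. So we may replace the
left side by the same sum over the gaps $D\le H$ of $\eta^*$ which begin in
$(0,x]$. For these gaps and $h\le H$, we have $x=\sum D+O(H)$ and
\begin{gather*}
\int_0^x1\{\eta^*(y,y+h]>0\}\,dy=\sum\min(D,h)+O(h),\\
\int_0^x\eta^*(y,y+h]\,dy=h\,\eta^*(0,x]+O(hH).
\end{gather*}
Since $0\le1-e^{-h}(1+h)\le h$, it follows that
\[
\int_0^xJ((y,y+h])\,dy=\sum\left\{(D-h)_+-De^{-h}(1+h)+he^{-h}\right\}+O(hH).
\]
We integrate against $h^{s-2}/\Gamma(s-1)$ and use \eqref{mellin}. The part
$h>H$ of the integral in \eqref{mellin} is $O(e^{-H/2})$ for each gap. This
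proves \eqref{partial}.

The sequence $W_i\lambda_i^s$ is bounded. Its total variation is $O(\log k)$,
because $\lambda_{i+1}-\lambda_i=O(1/i)$. Put $n_i=\eta^*(\mathcal C_i)-L$ and
$G_i=G(1_{\mathcal C_i},s)$. Summation by parts in \eqref{cells}, with
\eqref{partial}, gives
\[
\Sigma(s)\approx\sum_{i\geq1}W_i\lambda_i^s\left\{L+(1-s)n_i+G_i\right\}.
\]

\emph{Step 4: linearization.} By (P1) and Lemma \ref{l2},
$\E n_i^2+\E G_i^2=O(KL)$ and $\E(\lambda_i-1)^2\le K/(iL)$. Therefore
\[
L\sum_i(\lambda_i-1)^2=O_{\PP}(K\log k),\qquad
\sum_i|\lambda_i-1|(|n_i|+|G_i|)=O_{\PP}(K\sqrt m).
\]
Both are negligible, and Taylor's formula yields
\[
\Sigma(s)-\Sigma(0)\approx\sum_{i\geq1}W_i\left\{sL(\lambda_i-1)-sn_i+G_i\right\}.
\]
Each term in braces has $L^2$ norm $O(\sqrt{KL})$. By (P3), $|W_i-w(x_i/k)|$ is at
most the oscillation of $w$ on $[(x_i-2d)/k,(x_i+2d)/k]$. These oscillations are
deterministic, and their sum is $O(d/L)$. So we may replace $W_i$ by $w(x_i/k)$,
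at a cost $O_{\PP}(d\sqrt{K/L})=o_{\PP}(\sqrt k)$. We obtain
\begin{equation}\label{final}
\Sigma(s)-\Sigma(0)\approx s\Bigl(\int\ell_n\,d\eta^*-\int\ell_n\,dx\Bigr)
+G(w_n,s),
\end{equation}
where
\[
w_n=\sum_{i\ge1}w(x_i/k)1_{\mathcal C_i},\qquad
\ell_n(x)=\sum_{i\ge1:\,x_i\ge x}\frac{w(x_i/k)}i-w_n(x).
\]
By Lemma \ref{l2}, the two kinds of terms in \eqref{final} are centred and
uncorrelated. By Lemmas \ref{l4} and \ref{l5}, their covariances divided by $k$
tend to \eqref{covH} and \eqref{covG}, apart from the factor $s$. Lemma \ref{l3}
and the Cram\'er--Wold device now give \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
In case (A), only $q=1$ occurs in \eqref{covG}, as it does for independent data.

For (B), let $\omega_t(n)$ be $1/n$ plus the supremum, over $u\le n^{-1/3}$, of
the Prokhorov distance between the two laws in (C1). Since $\omega_t(n)\to0$, a
diagonal argument gives $k_0\to\infty$ with $k_0\le\sqrt n$ and
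$k_0\omega_t(n)\to0$ for every $t$. Let $k\le k_0$, and condition on
$V_0=x_n\sim ky$. The event $|U_0/U_t-q|\le\omega_t(n)$ has probability at least
$\PP(Q_t=q)-\omega_t(n)$, and on it $qV_t-V_0=O(k\omega_t(n))\to0$. On the other
hand, by the portmanteau theorem, $qV_t-V_0$ lies in an interval of the form
$[-o(k),o(k)]$ with probability at most $\PP(Q_t=q)+o(1)$. This is (C5), with
$\rho_{t,q,y}=\PP(Q_t=q)\delta_0$.

Formula \eqref{slow} follows from \eqref{covG} and the symmetry. Each of its
terms with $p_q>0$ is positive, and such a term exists exactly when some $Q_t$
has an atom. Finally \eqref{two} follows from \eqref{B22}.
\end{proof}

\section{Study of the two models}

We prove Theorem \ref{t3}. Both sequences are geometrically absolutely regular
\cite[Corollaries 2.12 and 2.13]{KSW}, so (C2) holds for $\varepsilon$ small
enough. Below, $C$ denotes varying constants.

\subsection{Margins and tail processes}

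In (I), $1-F(x)\sim Cx^{-\alpha}$, where $\alpha>1$ solves $\E(aN_1^2)^\alpha=1$
\cite[Theorem 4.1]{Goldie}. The density $F'$ is a scale mixture of $\chi^2_1$
densities, hence positive, continuous and decreasing. The monotone density
theorem gives $b(u)\to0$.

In (II), $X_0$ has the law of $S_1$. Its density is bounded, and
$F'(x)=Cx^{-\alpha-1}(1+O(x^{-\alpha}))$ as $x\to\infty$
\cite[Section 2.5]{Zol}. In the Cauchy case the error is $O(x^{-2})$. Hence
$b(u)=O(u)$, so (C0) holds, and
\begin{equation}\label{tail}
1-F(x)=Cx^{-\alpha}(1+o(1/x)).
\end{equation}

In both models $X_t=A_tX_0+R_t$, where $(A_t,R_t)$ is independent of $X_0$,
$A_t>0$, $\E A_t=a^t$, and $\PP(|R_t|>x)\le\PP(|X_0|>x)\le Cx^{-\alpha}$. Thus
(C1) holds with $Q_t=A_t^\alpha$. This variable has no atom in (I), and it equals
$\theta^t$ in (II).

\subsection{Conditions (C3) and (C4)}

Let $z=F^{-1}(1-3k/n)$ and $\chi_p(x)=(1+\log(|x|/z))^p1\{|x|\ge z\}$. Given
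$X_0=x$, we have $\chi_p(X_t)\le\chi_p(2A_tx)+\chi_p(2R_t)$. For $|x|\ge z$ this
gives
\begin{equation}\label{drift}
\E[\chi_p(X_t)\mid X_0=x]\le C\min\{\chi_p(x),a^t|x|/z\}+Ck/n .
\end{equation}
The sum over $1\le t\le r$ is therefore at most $C\chi_{p+1}(x)$. By the Markov
property and induction,
\[
\sum_{1\le t_1<\dots<t_p\le r}\PP(|X_{t_1}|\ge z,\dots,|X_{t_p}|\ge z)
\le Cr\,\E\chi_{p-1}(X_0)=O(rk/n).
\]
This bounds the factorial moments, and gives the first half of (C3). For $p=0$,
the sum of \eqref{drift} over $T\le t\le r$ is at most
$C(a^T|x|/z)^{1/2}+Crk/n$. Averaging over $X_0\geq z$ gives the second half.

For (C4), condition on $V_0=v\le3k$, and let $x$ be the corresponding value of
$X_0$. If $v\le\log^4k$, the event in (C4) implies $X_t\ge z$. So the sum of the
conditional probabilities is $O(\chi_1(x))=O(1+\log(3k/v))$.

If $v>\log^4k$, the event confines $X_t$ to an interval around $x$ of length
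$O(xv^{-1}\log^3k)=o(x)$. In (I), $X_t$ has a decreasing density given the past.
So the probability is at most
\[
Cv^{-1}\log^3k\;\PP(X_t>x/3\mid X_0=x)\le Cv^{-1}(\log^3k)(a^t+k/n).
\]
In (II), the event forces $R_t\ge(1-a)x/2$, and $R_t$ has the law of
$(1-\theta^t)^{1/\alpha}S_1$. On the interval, the conditional density of $X_t$
is thus $O(x^{-\alpha-1})$, which is at most a constant times $F'$. So the
probability is $O(n^{-1}\log^3k)$. In both models the sum over $t\le r$ is
$O(v^{-1}\log^3k)$. Averaging over $v\in(0,3k]$ gives $O(k^{-1}\log^5k)$. This
proves (C4), and Part (A).

\subsection{The transition}

Consider (II). Let $u_n=F^{-1}(1-k/n)$ and $q=\theta^t$. Given
$V_0=x_n\sim ky$, we have $X_0\sim u_ny^{-1/\alpha}$, and \eqref{tail} gives
\[
qV_t-V_0=x_n\Bigl\{\Bigl(1+\frac{R_t}{a^tX_0}\Bigr)^{-\alpha}
\bigl(1+o_{\PP}(1/X_0)\bigr)-1\Bigr\}
=-\frac{x_n}{X_0}\left(\alpha a^{-t}R_t+o_{\PP}(1)\right).
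\]
If $\Lambda<\infty$, this converges in law. So (C5) holds, and $\Pi_{q,y}$ is
the law $\Pi^\Lambda_{q,y}$ of
\[
\alpha\Lambda\,y^{1+1/\alpha}(1/q-1)^{1/\alpha}S_1 .
\]
If $\Lambda=\infty$, then for any $v_n=o(k)$ the event
$qV_t-V_0\in[v_n,v_n+1]$ confines $R_t$ to an interval of length $O(u_n/k)\to0$.
So (C5) holds with $\Pi^\infty_{q,y}=0$. Theorem \ref{t1} gives the stated limits,
with
\[
v_s(\Lambda)=\sigma^2(s)+2\sum_{t\ge1}\int_0^{\theta^t}
B_{\theta^t}(s,s;\Pi^\Lambda_{\theta^t,y})\,dy .
\]

Fix $q,y,h,h'$, and write $e^\Lambda$ for the function $e_{q,\Pi}$ with
$\Pi=\Pi^\Lambda_{q,y}$. If $\Lambda<\Lambda'<\infty$, then $e^{\Lambda'}$ is the
convolution of $e^\Lambda$ with a stable density. The function $e^\Lambda$ is not
constant and $\psi$ is strictly convex, so Jensen's inequality gives
$0<\int\psi(e^{\Lambda'})<\int\psi(e^\Lambda)$. Hence $v_s$ is strictly
decreasing for $s\neq1$.

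The functions $e^\Lambda$ are bounded by $h$, have integral $qhh'$, and depend
continuously on $\Lambda<\infty$ in $L^1$. They tend uniformly to $0$ as
$\Lambda\to\infty$. So $\int\psi(e^\Lambda)$ is continuous on $[0,\infty]$. The
continuity of $v_s$ follows by dominated convergence, the bound being the case
$\Lambda=0$. The value $v_2(0)$ comes from \eqref{B22} with $p=1$. Finally
$k/u_n\sim Ck^{1+1/\alpha}n^{-1/\alpha}$, which locates the transition. \qed

\section{Technical results}

\subsection{Technical lemmas}

We keep the notation of Subsection \ref{proofs} and the assumptions of Theorem
\ref{t1}.

\begin{lemma}\label{l1}
On an extension of the probability space, $K$, $\nu$ and $\eta^*$ can be
constructed so that (P1) and (P2) hold, and so that (P3) and (P4) hold with
probability tending to one.
\end{lemma}

\begin{proof}
Let $M=\lfloor n/r\rfloor\sim k^{1+\varepsilon}$. For $i\le M$, let $\xi_i$ be the
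configuration of the $V_t\le3k$ with $(i-1)r<t\le ir-l$. The mean number of the
other points of $\eta$ is at most $(Ml+r)3k/n=O(k^{1/2-\varepsilon})$. The law of
$(\xi_1,\dots,\xi_M)$ is within total variation distance $M\beta(l)\to0$ of the
product of its margins \cite{Eb}. So there are independent copies
$\xi_1',\xi_2',\dots$ of $\xi_1$ such that, with probability tending to one,
$\xi_i'=\xi_i$ for all $i\le M$.

By (C3), $M\,\E[\|\xi_1\|;\|\xi_1\|>k^\delta]\to0$ for each $\delta>0$. By a
diagonal argument, there is $K=k^{o(1)}$, $K\geq1$, such that
\begin{equation}\label{K}
M\,\E[\|\xi_1\|;\|\xi_1\|>K]\to0 .
\end{equation}
Call a nonempty configuration \emph{good} if it has at most $K$ points, at mutual
distances larger than $\log^3k$, and \emph{bad} otherwise. By \eqref{K} and (C4),
the bad ones among $\xi_1',\dots,\xi_M'$ contain $O(Kk^{1/2-\varepsilon})$ points
on average.

Replace $M$ by an independent Poisson number of mean $M$. This alters on average
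at most $\sqrt M\cdot3kr/n=O(k^{1/2-\varepsilon/2})$ points. Keep only the good
configurations. They form a Poisson process with intensity
$M\,\PP(\xi_1\in\cdot\,,\ \xi_1\text{ good})$. The mean measure of their
superposition is at most Lebesgue measure on $(0,3k]$, and the deficit has mass
$O(Kk^{1/2-\varepsilon})$. Add an independent Poisson process of one-point
configurations, with the deficit as intensity. This defines $\nu$ and $\eta^*$,
and (P1) holds. All the mean numbers above are $o(L)$, so Markov's inequality
gives the first part of (P3).

The variable $\eta^*(A)$ is compound Poisson, with jumps at most $K$ and variance
at most $K|A|$. Bernstein's inequality,
\[
\PP\left(\bigl|\eta^*(A)-|A|\bigr|>z\right)\le2\exp\{-z^2/(2K(|A|+z))\},
\]
gives the rest of (P3).

For (P2), stationarity gives $c^*\le c_r$, and both measures contain the term
$|A\cap B|$. For fixed $t\ne0$, the mean number of pairs at lag $t$ within good
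blocks is at least $M(r-l-|t|)\PP(V_0\le3k,V_t\le3k)-o(k)$, because a point of a
bad block begins at most one such pair. Since $M(r-l-|t|)\sim n$, we get
$\|c^*\|\ge\|c_T\|-o(k)$. Thus $\|c^*-c_T\|\le2\|c_r-c_T\|+o(k)$, and (P2) follows
from (C3).

It remains to check (P4). By (P1), $\eta^*$ is a unit rate Poisson process on
each interval of length $H$. A union bound over a grid of mesh $H/2$ gives the
first assertion. If $I$ has length $KH$, then \eqref{K} gives, for large $n$,
\[
M\,\PP(\xi_1(I)>0)\ge K^{-1}\{M\,\E\xi_1(I)-o(1)\}\ge H/2 .
\]
So $\xi_1',\dots,\xi_M'$ all miss $I$ with probability at most $e^{-H/2}$, and a
union bound gives the second assertion. Finally $\PP(v_1\le1/H)\le1/H$, and
$\PP(\eta(0,2^i]>H2^i)\le1/H$ for each of the $O(\log k)$ integers $i$ with
$1/H\le2^i\le2L$. Outside these events, $j\le2Hv_j$ for $v_j\le L$.
\end{proof}

\begin{lemma}\label{l2}
The variable $G(g,s)$ is centred, and it is uncorrelated with
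$\int\ell\,d\eta^*$ for every bounded $\ell$. With $I=(x,x+h]$ and
$I'=(x',x'+h']$,
\begin{multline}\label{exact}
\Cov(G(g,s),G(g',s'))\\
=\int_0^H\!\!\int_0^H\kappa_s(h)\kappa_{s'}(h')
\iint g(x)g'(x')\psi(c^*(I\times I'))\,dx\,dx'\,dh\,dh'.
\end{multline}
Moreover $\Var G(1_{\mathcal C_i},s)=O(KL)$, uniformly in $i$.
\end{lemma}

\begin{proof}
By (P1), $\zeta(I)\in\{0,1\}$. So $\eta^*(I)$ and $\eta^*(I')$ count the points of
the Poisson process in two sets of $\nu$-measures $h$ and $h'$, whose
intersection has measure $c=c^*(I\times I')\le\min(h,h')$. In particular
$\E J(I)=0$. Conditioning on $\eta^*(I)=0$ removes the first set and leaves the
rest of the process unchanged. Hence
\[
\Cov\Bigl(1\{\eta^*(I)=0\},\int\ell\,d\eta^*\Bigr)
=-e^{-h}\Cov\Bigl(\eta^*(I),\int\ell\,d\eta^*\Bigr),
\]
which says that $J(I)$ is uncorrelated with $\int\ell\,d\eta^*$. Consequently
\begin{align*}
\Cov(J(I),J(I'))&=\Cov(J(I),1\{\eta^*(I')=0\})\\
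&=e^{-h-h'}(e^c-1)-e^{-h-h'}c=e^{-h-h'}\psi(c).
\end{align*}
Fubini's theorem gives \eqref{exact}. For the last assertion, use
$\psi(c)\le ce^{\min(h,h')}$ and $\int c^*(I\times I')\,dx'\le Khh'$, and note
that $(hh')^{s-1}e^{-\max(h,h')}$ is integrable.
\end{proof}

\begin{lemma}\label{l3}
Let $Y_n$ be a fixed linear combination of variables $k^{-1/2}G(w_n,s)$ and
$k^{-1/2}(\int\ell_n\,d\eta^*-\int\ell_n\,dx)$. If $\Var Y_n\to\sigma^2$, then
$Y_n\to\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $\nabla_\zeta Y$ be the increment of a functional
$Y$ when $\zeta$ is added to the Poisson process. We use the following special
case of the second order Poincar\'e inequality of Last, Peccati and Schulte
\cite[Theorem 1.1]{LPS}. Let $Y$ have mean $0$ and variance $1$. Suppose that
$|\nabla_\zeta Y|\le\delta$ and
$|\nabla_{\zeta'}\nabla_\zeta Y|\le\delta\,1\{\zeta\sim\zeta'\}$, for a nonrandom
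symmetric relation with $\nu\{\zeta':\zeta'\sim\zeta\}\le N$. Then the Wasserstein
distance from $Y$ to $\mathcal N(0,1)$ is at most
$5\delta^2N\|\nu\|^{1/2}+\delta^3\|\nu\|$.

Adding one point to any configuration changes $J(I)$ by at most $1$, and only if
the point lies in $I$. So it changes $G(w_n,s)$ by $O(H^s)$. It changes
$\int\ell_n\,d\eta^*$ by $O(\log k)$. We can thus take $\delta=k^{-1/2+o(1)}$. The
second difference vanishes unless $\zeta'$ has a point within $H$ of a point of
$\zeta$. By (P1) we can take $N=2HK$, and $\|\nu\|\le3k$. The bound is
$k^{-1/2+o(1)}$.
\end{proof}

\begin{lemma}\label{l4}
We have $\int\min(q,1)\,\pi(dq)<\infty$. If $\ell_n$ and $\ell_n'$ are built from
$w$ and $w'$, then $k^{-1}\Cov(\int\ell_n\,d\eta^*,\int\ell_n'\,d\eta^*)$ tends
to \eqref{covH}.
\end{lemma}

\begin{proof}
For functions on $(0,3)$ put
$\Phi_n(g,g')=k^{-1}\iint g(x/k)g'(x'/k)\,dc^*$. By H\"older's inequality and
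(P1),
\[
\Phi_n(g,g)\le k^{-1}\int\|\zeta\|^{3/2}
\Bigl(\int g(x/k)^4\zeta(dx)\Bigr)^{1/2}d\nu\le C\|g\|_4^2 .
\]
So $|\Phi_n(g,g')|\le C\|g\|_4\|g'\|_4$. Let $g,g'$ be continuous with compact
support in $(0,3)$. By (C1), the contributions of the lags $t$ and $-t$ in $c_T$
tend to
\[
\E\int g(y)g'(y/Q_t)\,dy\qquad\text{and}\qquad
\E\Bigl[Q_t\int g(y)g'(yQ_t)\,dy\Bigr],
\]
where $g'(\infty)=0$. By (P2),
$\Phi_n(g,g')\to\Phi(g,g')=\int\pi(dq)\int g(y)g'(y/q)\,dy$. The form $\Phi$ is
given by a positive measure. It inherits the $L^4$ bound, first for continuous
functions and then, by regularity, for Borel functions. Taking $g=g'=\one$ gives
the first assertion.

Let $W(y)=\int_y^\infty w(v)v^{-1}dv$ and $\ell_w=W-w$. Then
$\ell_n(ky)\to\ell_w(y)$ almost everywhere, with the bound $C(1+|\log y|)$, and
hence in $L^4(0,3)$. So the limit of the covariance is $\Phi(\ell_w,\ell_{w'})$.
The map $w\mapsto\ell_w$ commutes with dilations. It is also an isometry of
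$L^2(0,\infty)$ \cite{BHS}, since Fubini's theorem gives $\int W^2=2\int wW$. Thus
$\Phi(\ell_w,\ell_{w'})=\Phi(w,w')$.
\end{proof}

\begin{lemma}\label{l5}
The quantity $k^{-1}\Cov(G(w_n,s),G(w_n',s'))$ tends to \eqref{covG}, which is
finite.
\end{lemma}

\begin{proof}
Let
\[
\Psi_n(h,h')=k^{-1}\iint w_n(x)w_n'(x')\psi(c^*(I\times I'))\,dx\,dx'.
\]
For any finite positive measure $c$ we have
$\iint c(I\times I')\,dx\,dx'\le hh'\|c\|$. Since $\|c^*\|=O(k)$, it follows that
$\Psi_n\le Chh'e^{\min(h,h')}$. By \eqref{exact} and dominated convergence, it
suffices to show, for fixed $h,h'$, that
\begin{equation}\label{Psi}
\Psi_n(h,h')\to\sum_qq^{-1}\int w(y)w'(y/q)
\int\psi(e_{q,\Pi_{q,y}}(v))\,dv\,dy .
\end{equation}

We make three reductions. For $A\ge\min(h,h')$, replacing $\psi$ by the Lipschitz
function $\psi_A(c)=\psi(\min(c,A))$ does not change $\Psi_n$. By (P2), we may then
replace $c^*$ by $c_T$, with an error whose upper limit tends to $0$ as
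$T\to\infty$. For fixed $T$, restricting $(x,x')$ to the square
$[\delta k,2k]^2$ costs $O(\delta)$, because the margins of $c_T$ have density at
most $2T+1$. Let $\Pi^T_{q,y}$ be \eqref{Pi} with the sum stopped at $T$.

\emph{Local limit.} Suppose that, along a subsequence, $x/k\to y>0$,
$x'/k\to y/q>0$ and $v_n=qx'-x\to v\in[-\infty,\infty]$. Then $v_n=o(k)$. We claim
that
\begin{equation}\label{local}
c_T(I\times I')\to e_{q,\Pi^T_{q,y}}(v),
\end{equation}
the right side being $0$ if $v$ is infinite. The lag $0$ gives $|I\cap I'|$, which
accounts for the first term of \eqref{Pi}. The lag $t\ge1$ gives
\[
\int_0^h\PP\bigl(qV_t-V_0\in(v_n-u,\,v_n-u+qh']\bigm|V_0=x+u\bigr)\,du .
\]
By (C5) and the remark after it, the integrand converges for all but countably
many $u$. The integral tends to
$\int|(z,z+h]\cap(v,v+qh']|\,\rho_{t,q,y}(dz)$. The lag $-t$ gives
\[
\int_0^{h'}\PP\bigl(-q(V_t/q-V_0)\in[v_n+qu-h,\,v_n+qu)\bigm|V_0=x'+u\bigr)\,du .
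\]
In the same way this tends to the same expression, with $\rho_{t,q,y}$ replaced by
the last measure in \eqref{Pi}. This proves \eqref{local}. Note that the limit is
at most $hp_q$.

\emph{Away from the atoms.} Fix $\vartheta\in(0,1/2)$. By Lemma \ref{l4}, only
finitely many $q\in[\delta/2,2/\delta]$ have $hp_q>\vartheta$. Let $\mathcal Q$ be
a finite set containing them. For $R$ large enough and then all large $n$, we have
$c_T(I\times I')\le2\vartheta$ on the part of the square outside the strips
$|qx'-x|\le R$, $q\in\mathcal Q$.

Indeed, otherwise there is a subsequence of points with
$c_T(I\times I')>2\vartheta$ which lie outside strips of half-widths
$R_n\to\infty$. Along a further subsequence, \eqref{local} applies with some $q$.
If $q\in\mathcal Q$, then $v$ is infinite and the limit is $0$. If not, the limit
is at most $\vartheta$. Both cases are contradictory.

Since $\psi(c)\le c^2$ on $[0,1]$, the region outside the strips contributes at
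most $2\vartheta hh'k^{-1}\|c_T\|\sup w\sup w'=O(\vartheta)$.

\emph{The strips.} For large $n$ they are disjoint in the square. On the strip of
$q$, substitute $x=ky$ and $x'=(ky+v)/q$; the Jacobian is $k/q$. By \eqref{local}
and bounded convergence, its contribution tends to
\[
q^{-1}\int_{y,\,y/q\,\geq\,\delta}w(y)w'(y/q)
\int_{-R}^R\psi_A\bigl(e_{q,\Pi^T_{q,y}}(v)\bigr)\,dv\,dy .
\]
Now let, in this order, $R\to\infty$, $\mathcal Q$ increase to $\{q:p_q>0\}$,
$\vartheta\to0$, $\delta\to0$, $T\to\infty$ and $A\to\infty$. All terms are
nonnegative, and monotone convergence gives \eqref{Psi}.
\end{proof}

\subsection{Integral computations}

For $D>0$ and $s>0$,
\begin{equation}\label{mellin}
\int_0^\infty\frac{h^{s-2}}{\Gamma(s-1)}
\left\{(D-h)_+-De^{-h}(1+h)+he^{-h}\right\}dh
=\frac{D^s}{\Gamma(s+1)}-sD+s-1 .
\end{equation}
For $s>1$ one integrates term by term. The expression in braces is $O(h^2)$ at
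$0$, so both sides are analytic for $\Re s>0$, and the identity extends.

Next we compute $B_q(2,2;p\delta_0)$. Two overlapping intervals of lengths $h$ and
$qh'$ are described by the length $u$ of their overlap and by a left and a right
overhang. The change of variables from $(h,qh',v)$ has Jacobian one. The weight is
$e^{-h-h'}$, so an overhang integrates to $1$ if it belongs to the first interval
and to $q$ if it belongs to the second. Hence, for $p<1+1/q$,
\begin{equation}\label{B22}
B_q(2,2;p\delta_0)=\frac{(1+q)^2}{q^2}\int_0^\infty e^{-(1+1/q)u}\psi(pu)\,du
=\frac{qp^2}{1+q(1-p)} .
\end{equation}
The integral is infinite for $p\geq1+1/q$. As \eqref{covG} is finite, this case
does not arise in \eqref{slow}.

Finally, apply Theorem \ref{t1} to independent Pareto variables, with
$k=\lfloor\sqrt n\rfloor$ and $\varepsilon=1/8$. The conditions hold, with $b=0$
and $Q_t=0$. By Malmquist's representation, the $j\Delta_j/\gamma$ are independent
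standard exponential variables. Comparing with the ordinary central limit theorem,
we get
\[
B_1(s,s';\delta_0)=\frac{\Gamma(s+s'+1)}{\Gamma(s+1)\Gamma(s'+1)}-1-ss',
\]
which gives the stated value of $\sigma^2(s)$.

\end{document}
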